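# RivalMark: Error Exponents of Distortion-Free Multi-Bit Watermarks With and Without Fixed Mirroring

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-bit watermarks let the provider of a large language model (LLM) recover a message from generated text. MirrorMark reflects the sampling randomness about message-dependent pivots, so that wrong messages are penalized. We study how far this idea can go. We assume ideal keys, an encoder without lookahead and a decoder without the model. We measure the worst-case message error over models whose next-token probabilities are at most $1/k$, for an integer $k\ge2$, in the limit of a large vocabulary.

For one bit, mirroring is exactly optimal at every text length. At every positive payload rate, however, no mapping that applies the same rule with fresh randomness at each step has a better error exponent than independent keys. We pass this barrier with RivalMark, which keeps the independent-key decoder and lets the encoder steer against the leading wrong messages. Its exponent is optimal among all schemes above an explicit rate, which is about 0.054 bits per token for $k=2$ and below 0.279 for every $k$. At lower rates it is within a factor $1-O(\ln k/k)$ of optimal. As the rate tends to zero, it grows like $k\ln2$, against $\ln k$ for fixed mappings. The cost per token is linear in the number of messages.

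## 1 Introduction

Watermarking helps attribute text produced by LLMs. Distortion-free methods place the signal in the sampling randomness and leave the distribution of the text unchanged (Aaronson & Kirchner (2022); Dathathri et al. (2024)). The simplest way to make them carry a message is to give each message its own key and decode to the key with the highest score (Fernandez et al. (2023); Batorski et al. (2026)).

With independent keys, a wrong message scores like unwatermarked text. MirrorMark (Jiang et al. (2026)) observes that one can do better. It derives the randomness of all messages from one stream by mod-1 reflections, so that evidence for one message can count against another. This raises two questions. How much can any such mapping gain? And can the penalty on wrong messages survive when there are exponentially many of them?

In this work, we answer both for encoders without lookahead and decoders without the model. We take the worst case over large-vocabulary models with next-token probabilities at most $1/k$. At $R$ nats per token, our bounds have the form $\max_\rho[E_0(\rho)-\rho R]$ for one explicit function $E_0$. They differ only in the range of $\rho$:

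- The best fixed mapping attains exactly $\rho\le1$, as independent keys do.
- RivalMark attains $\rho\le k$ with the independent-key decoder.
- No scheme exceeds $\rho\le\rho^*$, where $E_0(\rho^*)$ is the exponent of one-bit MirrorMark.

The last two bounds coincide above an explicit rate. Below it a gap remains, whose relative size vanishes as $k$ grows. The RivalMark decoder only adds token scores and never replays the encoder's state. With context seeds, the exponent therefore survives any $o(T)$ edits to a text with $T$ scored tokens.

## 2 Warm up: Gumbel Sampling and Symbol Mappings

Let $p_t$ be the next-token distribution at step $t$ on a vocabulary of size $V$, and let $M$ be one of $K\ge2$ messages. We treat the pseudorandom function (PRF) as a random function.

### 2.1 Gumbel Sampling (Aaronson & Kirchner (2022))

Given i.i.d. uniform values $r(x)$ on $(0,1)$, Gumbel sampling emits $X=\arg\max_{x:p(x)>0}r(x)^{1/p(x)}$. Then

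$$\Pr[X=x,\ r(X)\le v]=\int_0^v\prod_{y\ne x}u^{p(y)/p(x)}\,du=p(x)\,v^{1/p(x)}.\tag{1}$$

In particular, $X\sim p$. If $p$ is uniform on $k$ tokens, then $r(X)$ is independent of $X$ and has density $f(u)=ku^{k-1}$. We write $\bar f(u)=f(1-u)$.

### 2.2 Independent Keys and Mirroring (Jiang et al. (2026))

The independent-key encoder has a uniform value $U_j(x)$ for each message $j$ and uses $r=U_M$. MirrorMark has a single value $u(x)$. It embeds an $m$-bit symbol $s\le2^m-2$ with $r=(s2^{-m}-u)\bmod1$, and the last symbol with $r=u$. A scheduler, CABS, distributes tokens over $H$ symbol positions. Each position is decoded by maximizing $-\sum_t\ln(1-r_t)$ over symbols.

### 2.3 Decoding Error

Fix an integer $k\ge2$. A model is **$k$-spread** if all its next-token probabilities are at most $1/k$.

A **scheme** consists of a random key, an encoder and a decoder. At step $t$ the encoder sees the key, $M$, the prefix and $p_1,\dots,p_t$, and it may use private randomness. For every message and every $k$-spread model, the text must have the model's law after averaging over the key. The decoder sees only the key and the $T$ tokens.

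A scheme is a **fixed mapping** if its key consists of i.i.d. parts $Z_1,\dots,Z_T$ and every token is drawn by the same rule from $(Z_t,M,p_t)$. The rule and the decoder are otherwise arbitrary and may depend on $T,K,V,k$. With fresh seeds, this covers independent keys, MirrorMark with one position or hashed positions, and ArcMark (Gilani et al. (2026)). It excludes codes that vary with $t$, and it excludes CABS, which we treat separately.

Let $P_{\rm all}(T,K,V)$ be the infimum, over schemes, of the worst error probability over messages and $k$-spread models. Define

$$E_{\rm all}(R)=\limsup_{V\to\infty}\,\limsup_{T\to\infty}\,-\frac1T\ln P_{\rm all}\big(T,\lceil e^{RT}\rceil,V\big).$$

Define $E_{\rm fix}(R)$ in the same way over fixed mappings.

## 3 RivalMark

RivalMark has one parameter, a continuous and strictly increasing function $\varphi:(0,1)\to(0,\infty)$ with $\int_0^1\varphi=1$. From the seed of step $t$, the PRF supplies independent uniform values $U_{t,j}(x)$ for all messages $j$ and tokens $x$.

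An *index seed* is the number $t$, and a *context seed* is the last $h$ tokens. With context seeds, a step whose context is incomplete or has occurred before is sampled without a watermark and ignored by the decoder. All other steps are *scored*.

### 3.1 Decoding

The decoder returns a message $\hat M$ maximizing

$$S_j=\sum_{t\text{ scored}}\ln\varphi\big(U_{t,j}(x_t)\big).$$

The choice $\varphi\propto u^\lambda$ gives the score $\sum\ln u$. The choice $\varphi\propto(1-u)^{-\lambda}$ with $0<\lambda<1$ gives the usual score $-\sum\ln(1-u)$.

### 3.2 Encoding

The encoder tracks the running scores and compares its own message with a weighted average of the rivals.

**Algorithm 1: One scored step**

1. For $j\ne M$, set $\theta_j=e^{S_j}/\sum_{i\ne M}e^{S_i}$.
2. For each token $x$, set
$$B(x)=\sum_{j\ne M}\theta_j\varphi(U_{t,j}(x)),\qquad Y(x)=\frac{\varphi(U_{t,M}(x))}{B(x)}.$$
3. Set $r(x)=G(Y(x))$, where $G$ is the distribution function of $Y(x)$ given $\theta$.
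4. Emit a token by Gumbel sampling with $r$, and update the scores.

When $K=2$, changing the message replaces $Y$ by $1/Y$, and hence $r$ by $1-r$. This is one-bit mirroring. When many rivals have similar scores, $B\approx1$ and the encoder behaves like the independent-key encoder.

### 3.3 Encoding with $k$ Candidates

For $k$-spread models, computing $G$ can be avoided by systematic sampling (Madow (1949)). Partition $[0,k)$ into half-open intervals of lengths $kp_t(x)\le1$, and draw a private uniform value $w\in[0,1)$. The points $w,w+1,\dots,w+k-1$ select $k$ distinct tokens. Emit the one with the largest $Y$.

Token $x$ is selected with probability $kp_t(x)$ and then wins with probability $1/k$. This variant is therefore distortion-free, and it uses $kK$ PRF values per step.

## 4 Theoretical Error Exponents

Let $I(x)=x-1-\ln x$. For $\rho,s\ge0$, define

$$E_0(\rho)=(1+\rho)\ln\frac{k+\rho}{1+\rho}-\ln k,\qquad \mathcal E_s(R)=\max_{0\le\rho\le s}\big[E_0(\rho)-\rho R\big],$$

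$$\delta_\rho=\frac{1+\rho}{k+\rho},\qquad R_\rho=I(\delta_\rho),\qquad D=-\ln\int_0^1\sqrt{f\bar f}.$$

Since $E_0'(\rho)=R_\rho$, the function $E_0$ is concave and increases from $0$ to $k-1-\ln k$. Jensen's inequality gives $0<D<k-1-\ln k$. So there is a unique $\rho^*$ with $E_0(\rho^*)=D$.

**Theorem 4.1** *RivalMark has the following properties for every message. The proof is in Appendix B.*

**(i) Any model.** *It is distortion-free. For $\rho>0$, let*

$$c(p)=\sum_{x:p(x)>0}\max\Big\{1,\int_0^1\varphi^{\rho p(x)}\Big\}^{1/p(x)}\int_0^1u^{1/p(x)-1}\varphi(u)^{-\rho}\,du.$$

*Then, for every real $A$,*

$$\Pr\Big[\hat M\ne M\ \text{ and }\prod_{t\text{ scored}}c(p_t)\le e^{-A}\Big]\le(K-1)^\rho e^{-A}.$$

**(ii) $k$-spread models.** *Let $0<\rho\le k$, $\lambda=(k-1)/(1+\rho)$ and $\varphi(u)=(1+\lambda)u^\lambda$. With index seeds and $T$ tokens,*

$$\Pr[\hat M\ne M]\le(K-1)^\rho e^{-TE_0(\rho)}.\tag{2}$$

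**(iii) Edits.** *Take a $k$-spread model, context seeds, and $\rho,\lambda$ as in (ii). For $d\ge1$, put $n=4(h+1)d$, $\eta=n/(T+n)$ and $\varphi(u)\propto(\eta+(1-\eta)u)^\lambda$. Consider the event that the text has at least $T$ scored steps and that some choice of at most $d$ insertions, deletions and substitutions causes a decoding error. Its probability is at most*

$$(K-1)^\rho e^{-TE_0(\rho)}\big(e(1+T/n)\big)^{kn}.$$

*Parts (ii) and (iii) also hold for the encoder of Section 3.3.*

The edits in (iii) may depend on the key. For fixed $k$ and $h$, the extra factor is $e^{o(T)}$ when $d=o(T)$.

**Theorem 4.2** *The following hold in the setting of Section 2.3. The proof is in Appendix C.*

**(i) Fixed mappings.** *For every $R>0$, we have $E_{\rm fix}(R)=\mathcal E_1(R)$. Independent keys attain this exponent.*

**(ii) All schemes.** *For every $R>0$,*

$$\mathcal E_k(R)\le E_{\rm all}(R)\le\mathcal E_{\rho^*}(R)\le\frac{D}{E_0(k)}\,\mathcal E_k(R).$$

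*For $R\ge R_k$, we have $E_{\rm all}(R)=\mathcal E_k(R)$, so RivalMark is optimal.*

**(iii) One bit.** *Let $V>2(k-1)$, and put*

$$\gamma=\frac{k-1}V,\qquad\zeta=\Big(\frac{1-2\gamma}{1-\gamma}\Big)^k,\qquad\varepsilon_T=\frac12\int\min\big(f^{\otimes T},\bar f^{\otimes T}\big).$$

*Then $\zeta^T\varepsilon_T\le P_{\rm all}(T,2,V)\le\varepsilon_T$. Gumbel-max MirrorMark with $m=H=1$ and fresh seeds achieves the upper bound. It is thus minimax optimal for each $T$ as $V\to\infty$.*

**(iv) MirrorMark with $b=mH$ bits.** *Let every $p_t$ be uniform on $k$ tokens, and let seeds be fresh. Suppose that the scheduler uses only the text and hash values independent of the $u$-values, as CABS does. Then Gumbel-max MirrorMark decodes some message wrongly with probability at least $2^{-kT/b-1}$.*

By (iv), the worst-case message error of Gumbel-max MirrorMark does not tend to zero at any positive rate, whatever $m$ and $H$ are.

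## 5 Evaluations

Table 1 evaluates the formulas; we report no experiments. The first three numerical columns are the limits of $\mathcal E_1$, $\mathcal E_k$ and $\mathcal E_{\rho^*}$ as $R\to0$. RivalMark is optimal for $R\ge R_k$. It strictly beats every fixed mapping for $0<R<R_1$, because $E_0(\rho)-\rho R$ is then still increasing at $\rho=1$.

**Table 1: Exponents and rates, in nats per token.**

| $k$ | Fixed mappings $E_0(1)$ | RivalMark $E_0(k)$ | Upper bound $D$ | $R_k$ | $R_1$ | Capacity $R_0$ |
|---|---|---|---|---|---|---|
| 2 | 0.118 | 0.170 | 0.242 | 0.038 | 0.072 | 0.193 |
| 4 | 0.446 | 0.964 | 1.222 | 0.095 | 0.316 | 0.636 |
| 10 | 1.107 | 4.274 | 4.886 | 0.148 | 0.887 | 1.403 |
| 100 | 3.239 | 64.40 | 66.10 | 0.188 | 2.942 | 3.615 |

Since $\delta_k>1/2$, we have $R_k<\ln2-\frac12$, which is below 0.279 bits. As $k\to\infty$, direct expansion and Stirling's formula give

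$$E_0(1)=\ln k+O(1),\qquad E_0(k)=k\ln2-\ln k+O(1),\qquad D=k\ln2-\tfrac12\ln k+O(1).$$

Hence $E_0(k)/D=1-O(\ln k/k)$.

## 6 Conclusion

In our worst-case setting, mirroring cannot be improved for one bit, yet no fixed mapping improves the exponent of independent keys at a positive rate. RivalMark restores the penalty on wrong messages by choosing during generation which ones to oppose.

The results have limits. We have not closed the gap below $R_k$. Real models have many steps that are not $k$-spread, and for such models we prove only Theorem 4.1(i). We analyze message recovery and do not analyze detection. Finally, the cost is linear in $K$, so a long payload must in practice be split over positions, where our optimality claims no longer apply.

## A Related Work

### A.1 Multi-bit watermarking

Section 2.2 follows the original formulation of MirrorMark. Its revision argues that complementary values give the best one-bit score separation and that evenly spaced pivots are best among reflections. Theorem 4.2 compares error probabilities over all schemes and decoders.

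The closest construction is the stateful encoder of Gloaguen et al. (2026). It favors bits that are currently decoded badly and leaves the decoder unchanged, and its gain is shown empirically. RivalMark applies that principle to whole messages and proves an optimal exponent.

Batorski et al. (2026) bound the independent-key error through pairwise comparisons. Gilani et al. (2026) formulate watermarking without lookahead as channel coding. They compute the capacity for uniformly random token pairs, which is the case $k=2$ of our hard model. He et al. (2026) optimize couplings of the key with an entire text, without our restriction on lookahead.

### A.2 Error exponents

The function $E_0$ and the case $\rho\le1$ of (2) are instances of the bound of Gallager (1965). Gallager (1973) proved its tightness for independent codewords. Theorem 4.2(i) allows arbitrary dependence between messages within a step.

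Our converse adapts the sphere-packing and straight-line arguments of Shannon et al. (1967). Finding a nearly symmetric pair by Ramsey's theorem follows Komlós (1990) and its use by Bondaschi et al. (2022). The induction in Lemma C.1 is an adaptive composition argument, as in Dong et al. (2022). Greedy control of an exponential potential goes back to Erdős & Selfridge (1973).

Feedback is known to extend the range in which sphere packing is attainable (Zigangirov (1970)); see also the recent preprint arXiv:2612.28071. Such codes are built for a known channel, and their decoders may track the encoder's state. The new point in (2) is the range $\rho\le k$ for a stateless additive decoder, at every length and for all $k$-spread models at once.

## B Proof for Theorem 4.1

### B.1 Any model

Condition on everything before a scored step. The variables $Y(x)$ are i.i.d. They have no atoms, because the numerator has none and is independent of $B(x)$. So the $r(x)$ are i.i.d. uniform, and (1) gives $X\sim p_t$. The chain rule shows that the scheme is distortion-free.

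Define the potential

$$\Phi=\sum_{j\ne M}e^{S_j-S_M}.$$

It starts at $K-1$, and each scored step multiplies it by $1/Y(X)$. A decoding error implies that its final value is at least $1$.

Fix $x$ and put $\kappa=1/p_t(x)\ge1$. By (1), given $X=x$, the variable $Y(X)$ has distribution function $G^\kappa$. Let $\|\cdot\|$ be the $L^\kappa$ norm for the measure $\rho y^{-\rho-1}dy$ on $(0,\infty)$. Tonelli's theorem gives

$$\mathbb E[Y(X)^{-\rho}\mid X=x]=\|G\|^\kappa.$$

Let $G_0$ be the distribution function of $\varphi(U)$ for uniform $U$, and let $B$ have the law of $B(x)$ before selection. Then $G(y)=\mathbb E\,G_0(By)$. A change of variables gives $\|G_0(a\,\cdot)\|=a^{\rho/\kappa}\|G_0\|$ for $a>0$. Minkowski's integral inequality therefore yields

$$\|G\|^\kappa\le\big(\mathbb EB^{\rho/\kappa}\big)^\kappa\|G_0\|^\kappa=\big(\mathbb EB^{\rho/\kappa}\big)^\kappa\int_0^1\kappa u^{\kappa-1}\varphi(u)^{-\rho}\,du.\tag{3}$$

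If $\rho\le\kappa$, then $\mathbb EB^{\rho/\kappa}\le1$ by concavity, since $\mathbb EB=1$. If $\rho>\kappa$, then $\mathbb EB^{\rho/\kappa}\le\int\varphi^{\rho/\kappa}$ by convexity, since the $\theta_j$ sum to one.

Averaging (3) over $x$ gives $\mathbb E\,Y(X)^{-\rho}\le c(p_t)$. Thus $\Phi^\rho/\prod_tc(p_t)$ is a nonnegative supermartingale, and

$$\mathbb E\Big[\Phi^\rho\Big/\prod_{t\text{ scored}}c(p_t)\Big]\le(K-1)^\rho.\tag{4}$$

Markov's inequality proves (i).

### B.2 $k$-spread models

Here $\kappa\ge k\ge\rho$, so the first factor on the right of (3) is at most $1$. The integral decreases with $\kappa$, because $\varphi^{-\rho}$ is decreasing. Hence $c(p_t)\le\int f\varphi^{-\rho}$.

For $\varphi=(1+\lambda)u^\lambda$, the identity $k-\lambda\rho=1+\lambda$ gives

$$\int_0^1 f\varphi^{-\rho}=k(1+\lambda)^{-1-\rho}=e^{-E_0(\rho)}.$$

This proves (2). In the variant of Section 3.3, $Y(X)$ has distribution function $G^k$, so the same argument applies with $\kappa=k$.

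For the independent-key encoder, $B(X)$ is independent of $(X,U_{t,M}(X))$ and keeps its law. The first factor in (3) is then $\mathbb EB^\rho$. So that encoder satisfies (2) for $\rho\le1$.

### B.3 Edits

Since $\int_0^1(\eta+(1-\eta)u)^\lambda du\le\frac1{(1-\eta)(1+\lambda)}$, we have $\varphi(u)\ge(1-\eta)(1+\lambda)u^\lambda$. Therefore (4) holds with each $c(p_t)$ replaced by $\bar c=(1-\eta)^{-\rho}e^{-E_0(\rho)}$.

One edit removes at most $h+1$ windows of length $h+1$ and creates at most $h+1$. Each removal or creation affects the first occurrence of only one context, so it adds or removes at most two scored terms. Hence $d$ edits add or remove at most $n$ terms.

Each term changes $S_j-S_M$ by at most $\lambda\ln(1/\eta)$. An error after editing thus implies $\Phi\ge\eta^{\lambda n}$ for the original text.

If $\bar c\le1$, Markov's inequality bounds the probability in (iii) by $(K-1)^\rho\bar c^{\,T}\eta^{-\lambda\rho n}$. If $\bar c>1$, this bound is trivially true. Finally, use $(1-\eta)^{-T}\le e^n$, $1/\eta=1+T/n$ and $\max(\rho,\lambda\rho)\le k$. ∎

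## C Proof for Theorem 4.2

Appendix B.2 gives $E_{\rm fix}\ge\mathcal E_1$ and $E_{\rm all}\ge\mathcal E_k$. The converses use two lemmas proved at the end of this appendix.

The *overlap* of two laws is the integral of the minimum of their densities. For any decoder, the error probabilities of two messages sum to at least the overlap of their observation laws.

### C.1 A hard model

For each prefix, independently choose a uniformly random set of $k$ tokens, and make the next-token distribution uniform on it. The worst-case error is at least the error averaged over this model and a uniform message.

Let $\nu$ be uniform on the vocabulary, and take $V,\gamma,\zeta$ as in part (iii). Condition on the key, the message and the generated prefix, and let $q$ be the law of the next token. The current set is still uniformly random, since the encoder has seen only the sets at shorter prefixes. A distortion-free encoder almost surely emits a member of it. Thus $q(x)\le k/V$ for all $x$, and every set $A$ of tokens satisfies

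$$q(A)\ge\binom{|A|}k\Big/\binom Vk\ge\Big(\frac{(\nu(A)-\gamma)_+}{1-\gamma}\Big)^k.\tag{5}$$

Call a law satisfying (5) *admissible*. At prefixes of probability zero, set $q=\nu$, which is admissible.

### C.2 One bit

Given the key, the two messages have overlap at least $2\zeta^T\varepsilon_T$ by Lemma C.1. This proves the lower bound in (iii).

In one-bit MirrorMark, let $r_t$ be the emitted token's value under the true message. Its value under the other message is $1-r_t$. An error therefore implies $\sum_t\ln\frac{r_t}{1-r_t}\le0$.

By (1), $\Pr[r_t\le v\mid\text{past}]\le v^k$. Successive quantile couplings show that the error probability is at most the probability of this event for i.i.d. values of density $f$. The event is $\{f^{\otimes T}\le\bar f^{\otimes T}\}$, whose probability is $\varepsilon_T$ by symmetry. This proves (iii).

We also need the decay rate of $\varepsilon_T$. Let $\xi_t$ be i.i.d. copies of $\frac12\ln(f/\bar f)$ under the density $e^D\sqrt{f\bar f}$. They are symmetric and have finite variance. Jensen's inequality gives

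$$2\varepsilon_T=e^{-TD}\,\mathbb Ee^{-|\xi_1+\dots+\xi_T|}\ge e^{-TD-O(\sqrt T)}.\tag{6}$$

Comparing (iii) and (6) with (2) for $K=2$, and letting $V\to\infty$, shows $D\ge E_0(k)$. So $\rho^*\ge k$.

### C.3 Splitting the text

Write $T=T_1+T_2$ and split the decoder's observation into $O_1$ and $O_2$. For a general scheme, $O_1$ is the key together with the first $T_1$ tokens. For a fixed mapping, $O_1=(Z_t,X_t)_{t\le T_1}$.

In each case we find $L\ge2$ and $\omega$ with the following property: *given $O_1$, any $L$ messages include two whose laws for $O_2$ have overlap at least $\omega$.*

**General schemes.** By Lemma C.1 and (6), we may take

$$L=2,\qquad\omega=\zeta^{T_2}e^{-T_2D-O(\sqrt{T_2})}.\tag{7}$$

**Fixed mappings.** Under message $j$, the pairs $(Z_t,X_t)$ are i.i.d. with a density $F_j\le k$ relative to $P_Z\times\nu$. Under this reference law, Lemma C.1 gives

$$\mathbb E\min(F_j,a)\ge\int_0^1\min\big(f,a(1-\gamma)\big)\quad\text{for all }a>0.$$

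Integrate using $\sqrt y=\frac14\int_0^\infty\min(y,a)\,a^{-3/2}da$. Since $(\int\sqrt f)^2=4k/(k+1)^2=e^{-E_0(1)}$, we obtain

$$\big(\mathbb E\sqrt{F_j}\big)^2\ge(1-\gamma)e^{-E_0(1)}.$$

For any sufficiently small $\eta>0$, Lemma C.2 now permits

$$L=L(\eta,k),\qquad\omega=\big((1-\gamma)e^{-E_0(1)}-\eta\big)^{T_2}e^{-C(\eta,k)\sqrt{T_2}}.\tag{8}$$

These constants do not depend on the mapping or on $K$.

**Reduction to a list.** Sort the densities of $O_1$ under the $K$ messages as $w_1\ge w_2\ge\cdots$, padding with zeros. Cut this order into consecutive blocks of $L$ messages. Block $i$ contributes at least $\omega w_{iL}$ to the density-weighted sum of conditional errors. Also, $L\sum_{i\ge1}w_{iL}\ge\sum_{j\ge L}w_j$. Integrating over $O_1$ and dividing by $K$ gives

$$\Pr[\hat M\ne M]\ge\frac\omega L\,\beta,\tag{9}$$

where $\beta$ is the probability that $M$ is not among the first $L-1$ messages in this order.

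**The list error.** Fix the part of the key contained in $O_1$. Let $Q_j$ be the law of the first $T_1$ tokens under message $j$, and let $A_j$ be the set of prefixes whose list contains $j$. Then $\sum_j\nu^{\otimes T_1}(A_j)\le L-1$. For $a>0$, Lemma C.1 gives

$$Q_j(A_j^c)+a(1-\gamma)^{-T_1}\nu^{\otimes T_1}(A_j)\ge\int\min(f^{\otimes T_1},a).$$

Let $\Gamma$ be a sum of $T_1$ independent unit exponentials, and fix $\delta\in[1/k,1)$. Choose $a=k^{T_1}e^{-(k-1)\delta T_1}$. Then $f^{\otimes T_1}>a$ exactly when $-\sum_t\ln u_t<\delta T_1$. This sum has the law of $\Gamma$ under Lebesgue measure and of $\Gamma/k$ under $f^{\otimes T_1}$. So the right side equals

$$\Pr[\Gamma\ge k\delta T_1]+a\Pr[\Gamma<\delta T_1].$$

Averaging over $j$ and the key shows that

$$\beta\ge\Pr[\Gamma\ge k\delta T_1]\quad\text{whenever}\quad\Pr[\Gamma<\delta T_1]\ge\frac{L-1}{K(1-\gamma)^{T_1}}.\tag{10}$$

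### C.4 The exponents

Take $K=\lceil e^{RT}\rceil$ and $T_1=\lfloor\tau T\rfloor$, where $0<\tau<1$ and $\tau I(\delta)<R$. By Cramér's theorem,

$$\Pr[\Gamma<\delta T_1]=e^{-T_1I(\delta)+o(T)},\qquad\Pr[\Gamma\ge k\delta T_1]=e^{-T_1I(k\delta)+o(T)}.$$

For every sufficiently large $V$, the condition in (10) thus holds for all large $T$. Combine (7)–(10), and let $T\to\infty$, then $V\to\infty$, then $\eta\to0$. The exponent is at most

$$\tau I(k\delta)+(1-\tau)E_0(s),\tag{11}$$

with $s=\rho^*$ for general schemes and $s=1$ for fixed mappings. By continuity, (11) remains valid whenever $0<\tau\le1$ and $\tau I(\delta)\le R$.

Substitution verifies $I(k\delta_\rho)=E_0(\rho)-\rho R_\rho$. We choose the parameters as follows.

- If $R\ge R_0$, take $\tau=1$ and $\delta=1/k$. Then (11) is $0$.
- If $R_s\le R<R_0$, take $\tau=1$ and $\delta=\delta_\rho$, where $R_\rho=R$. Then $\rho\le s$, and (11) is $E_0(\rho)-\rho R$.
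- If $R<R_s$, take $\tau=R/R_s$ and $\delta=\delta_s$. Then (11) is $E_0(s)-sR$.

In each case the exponent is at most $\mathcal E_s(R)$. This proves (i) and the bound $E_{\rm all}\le\mathcal E_{\rho^*}$. If $R\ge R_k$, one of the first two choices applies with $\rho\le k$, so $E_{\rm all}(R)=\mathcal E_k(R)$.

Finally, for $k\le\rho\le\rho^*$, concavity gives $k/E_0(k)\le\rho/E_0(\rho)$. Hence

$$E_0(k)-kR\ge\frac{E_0(k)}{E_0(\rho)}\big(E_0(\rho)-\rho R\big).$$

Since $E_0(\rho)\le D$, the last inequality in (ii) follows.

### C.5 MirrorMark with $b$ bits

By (1), the emitted token is independent of its mirrored value, which has density $f$. So the joint law of the text and the schedule does not depend on the message. Given both, the $u$-values read by the decoder are independent.

Some position receives a number $N$ of tokens with $\mathbb EN\le T/H$. Compare two messages that differ only there, with symbols $0$ and $1$.

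For $m\ge2$, put $v=-u\bmod1$. The two densities are $f(v)$ and $f((v+2^{-m})\bmod1)$. Their overlap is at least

$$\int_0^{1-2^{-m}}f=(1-2^{-m})^k\ge2^{-k/m},$$

because $(1-2^{-m})^m\ge1-m2^{-m}\ge\frac12$. For $m=1$ the overlap is $2^{1-k}$, so the same bound holds.

The overlap of product laws is at least the product of the overlaps. By Jensen's inequality, the two error probabilities sum to at least $\mathbb E\,2^{-kN/m}\ge2^{-kT/b}$. This proves (iv). ∎

**Lemma C.1** *Let $Q,Q'$ be laws on $n$ tokens whose next-token conditionals are all admissible. For all $a,a'\ge0$,*

$$\sum\min(aQ,a'\nu^{\otimes n})\ge\int\min\big(af^{\otimes n},a'(1-\gamma)^n\big),$$

$$\sum\min(aQ,a'Q')\ge\zeta^n\int\min\big(af^{\otimes n},a'\bar f^{\otimes n}\big).$$

*Proof.* Let $n=1$. In either sum, let $A$ be the set on which the first argument attains the minimum, and put $\alpha=\nu(A)$.

For the first inequality, set $v=(\alpha-\gamma)_+/(1-\gamma)$. By (5), the sum is at least

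$$av^k+a'(1-\gamma)(1-v)=\int_0^vaf+\int_v^1a'(1-\gamma).$$

For the second, let $v$ be the point of $[0,1]$ nearest to $(\alpha-\gamma)/(1-2\gamma)$. Applying (5) to $A$ and its complement, the sum is at least

$$\zeta\big(av^k+a'(1-v)^k\big)=\zeta\Big(\int_0^vaf+\int_v^1a'\bar f\Big).$$

Each expression is at least the claimed lower bound.

For $n>1$, fix the first token $x$. Apply the induction hypothesis to the remaining tokens, absorbing the probabilities of $x$ into $a$ and $a'$. Then exchange the sum over $x$ with the integral, and apply the case $n=1$ at each point of $[0,1]^{n-1}$. ∎

**Lemma C.2** *For $0<\eta<1$, there are $L$ and $C$, depending only on $\eta$ and $k$, with the following property. Let $F_1,\dots,F_L$ be jointly distributed in $[0,k]$, with $\mathbb E\sqrt{F_i}\ge\mu>\sqrt\eta$ for every $i$. Then some $i\ne j$ satisfy, for all $n$,*

$$\mathbb E\min\Big(\prod_{t=1}^nF_i^{(t)},\prod_{t=1}^nF_j^{(t)}\Big)\ge(\mu^2-\eta)^ne^{-C\sqrt n},$$

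*where the superscripts denote independent copies of the whole vector.*

*Proof.* Put $\Delta=\eta/(4\sqrt k)$, and round $\sqrt{F_i}$ down to a multiple $W_i$ of $\Delta$. Let $\mathcal A\subset[0,\sqrt k]$ be the finite set of such multiples. Choose $N$ with $4k|\mathcal A|^2/\sqrt N\le\eta/2$.

Let $\pi_{ij}$ be the law of $(W_i,W_j)$. Color each pair $i<j$ by the table $(\lfloor N\pi_{ij}(a,b)\rfloor)_{a,b\in\mathcal A}$. By Ramsey's theorem, for large enough $L$ there are $2N$ indices whose pairs all have one color. Rename them $1,\dots,2N$ in order, and put $\pi=\pi_{12}$.

Let $A_a$ and $B_a$ be the fractions of indices with $W_i=a$ among the first and last $N$ indices, respectively. Expanding these averages gives

$$|\mathbb EA_aB_b-\pi(a,b)|\le\frac1N,\qquad\max(\mathbb EA_a^2,\mathbb EB_a^2)\le\pi(a,a)+\frac2N.$$

Thus $\mathbb E(A_a-B_a)^2\le6/N$, and so $|\mathbb EA_aA_b-\pi(a,b)|\le4/\sqrt N$. Since $\mathbb EA_aA_b$ is symmetric in $a$ and $b$,

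$$\sigma(a,b):=\min\{\pi(a,b),\pi(b,a)\}\ge\mathbb EA_aA_b-4/\sqrt N.$$

It follows that

$$z:=\sum_{a,b}\sigma(a,b)\,ab\ge\mathbb E\Big(\sum_aaA_a\Big)^2-\frac\eta2\ge(\mu-\Delta)^2-\frac\eta2\ge\mu^2-\eta.$$

Let $\xi_t$ be i.i.d. copies of $\ln(a/b)$ under the law $\sigma(a,b)ab/z$. They are symmetric and bounded in absolute value by $C=\ln(\sqrt k/\Delta)$. Because $F_i\ge W_i^2$ and $\pi\ge\sigma$, the expectation in the lemma for the pair $(1,2)$ is at least

$$\sum_{(a_t,b_t)_{t\le n}}\ \prod_t\sigma(a_t,b_t)\,\min\Big(\prod_ta_t^2,\prod_tb_t^2\Big)=z^n\,\mathbb Ee^{-|\xi_1+\dots+\xi_n|}\ge z^ne^{-C\sqrt n}.$$

The last step uses Jensen's inequality and $\mathbb E|\xi_1+\dots+\xi_n|\le C\sqrt n$. ∎
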